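\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{property}{Property}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Reals}{\mathbf{R}}
\newcommand{\Ints}{\mathbf{Z}}
\newcommand{\Tor}{\mathbf{T}}
\newcommand{\cmp}{\mathrm{cmp}}

\begin{document}

\title{The Cost of Accuracy in Computing Separable Functions with Short
Messages over Undirected Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mosk-Aoyama and Shah showed that anonymous nodes can estimate a sum of
positive terms to within a factor $1\pm\epsilon$, with probability
$1-\delta$, by spreading $O(\epsilon^{-2}\log\delta^{-1})$ minima of
exponential random variables. Their method tolerates changes of
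topology, but its dependence on $\epsilon$ is exponentially worse than
that of iterative averaging. This dependence is known to be necessary
in directed networks. The known argument fails for undirected networks,
in which nodes can transfer mass exactly.

We prove that the dependence is also necessary in undirected
time-varying networks, provided that messages are too short to name a
node. Suppose that each node broadcasts $B$ bits per round before
learning who its neighbors are, and that any rumor reaches all nodes
within $D$ rounds. For $D$ above a constant, $\epsilon$ below a constant,
$\delta\le1/3$, and at least
$2^{B}\,\mathrm{poly}(BD/(\epsilon\delta))$ nodes, the optimal
worst-case time is
$\Theta(D\lceil\epsilon^{-2}\log\delta^{-1}/B\rceil)$. The lower bound
holds for all randomized algorithms, on networks that are fixed in
advance and have unrestricted degrees. In particular, for fixed
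$\gamma>0$ and $B\le(1-\gamma)\log_2 n$, exact summation on $n$ nodes
takes $n^{\Omega(\gamma)}$ rounds, even if the network is always
connected and $D$ is a constant.
\end{abstract}

\section{Introduction}

Sensor, peer-to-peer and mobile networks often have to aggregate data
while their links are changing. The basic task is the evaluation of a
separable function, that is, a sum $y=\sum_i f_i(x_i)$ in which node $i$
knows the $i$th term. There are two standard ways to do this without
maintaining any global structure.

The first is iterative averaging \cite{bgps,noot}. Neighbors pass mass
to each other while conserving the total. The running time is
logarithmic in the accuracy $1/\epsilon$, but it is governed by a mixing
time, which can be far larger than the time needed to spread a rumor.
The second is the algorithm of Mosk-Aoyama and Shah \cite{mas}, which
reduces the sum to $O(\epsilon^{-2}\log\delta^{-1})$ minima. Each
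minimum spreads as fast as a rumor, but the running time is quadratic in
$1/\epsilon$.

It is natural to ask for an algorithm with both advantages. On a fixed
graph whose nodes can tell their neighbors apart, a spanning tree
provides one. On directed graphs there is none \cite{ko}. The reason is
that a sender does not know how many nodes have heard it, so duplicates
cannot be avoided. This leaves the usual setting of averaging
algorithms, in which links change but every link works in both
directions. Here a node always learns how many neighbors heard it and
what they said. It can therefore maintain exact conservation laws, over
the reals or modulo any integer, and the argument for directed graphs
breaks down.

We show that in the worst case these conservation laws do not help, as
long as messages are too short to carry the identity of a node. This is
a quantitative form of the requirement in \cite{mas} that a computation
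be \emph{totally distributed}. Forbidding identifiers is not enough by
itself, since a randomized node can generate one. Precisely, we consider
local broadcast of $B$ bits per round in networks whose size exceeds
$2^B$ by a factor polynomial in the other parameters. In this range we
determine the optimal computing time up to a constant factor. The
optimum is attained by the algorithm of \cite{mas} with each minimum
rounded to one bit.

The main step is the construction of a one-way link from undirected
edges. The sender is attached to many small populations of nodes.
Rumors cross a population in a constant number of rounds, while
conserved quantities cross it slowly. In each round one population lets
a messenger go. We prove that, whatever program the nodes run, the
sender cannot tell whether these messengers have come to it or have
disappeared. The construction uses nodes of large degree, and it does
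not apply to messages of $\log_2 n$ or more bits.

\subsection{Related work}

Estimation by minima and by other duplicate-insensitive statistics goes
back to Flajolet and Martin \cite{fm} and Cohen \cite{cohen}. Kuhn,
Lynch and Oshman \cite{klo} introduced the broadcast model of
always-connected dynamic networks and used exponential minima for
approximate counting in it. Anonymous dynamic networks with short
messages are studied in \cite{dv,bdv,cdm}. For example, Castronuovo,
Dennunzio and Margara \cite{cdm} compute exact input frequencies in
$O(nD)$ rounds with $O(\log n)$-bit messages, given a bound $D$ on the
spreading time.

The closest earlier result is due to Kuhn and Oshman \cite{ko}. They
showed that approximate counting takes
$\Omega(\min\{n,\epsilon^{-2}\}/B)$ rounds in directed networks of
diameter two. Our two-party reduction in Section \ref{sec:comp} follows
their idea, with an inequality of Hadar, Liu, Polyanskiy and Shayevitz
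\cite{hlps} as the communication bound. For undirected networks,
polynomial lower bounds are known when nodes may crash \cite{cyzg}, and
for several problems when the diameter is unknown \cite{yzj}. In our
networks no node fails and the spreading time is known. Ayaso, Shah and
Dahleh \cite{asd} give lower bounds from cut capacities, which are
logarithmic in the accuracy. Olshevsky and Tsitsiklis \cite{ot} give a
quadratic lower bound for smooth averaging rules without memory. We do
not know of an earlier bound that is polynomial in the accuracy and
applies to arbitrary randomized algorithms on failure-free undirected
networks of known, small spreading time.

Several ingredients of our proof have precedents. A node that receives a
multiset of short messages resembles the receiver of an anonymous
channel \cite{ikos}. The passage from small entropy increments to
approximate translation invariance is familiar from random walks on
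groups \cite{kv}. The reduction of an arbitrary algorithm to linear
functionals is in the spirit of \cite{lnw}. Chains of executions that
differ locally are a standard tool in round lower bounds \cite{fl}.

\subsection{Organization}

Section \ref{sec:prelim} defines the model and states two theorems, one
on computing time and one on one-way links. Section \ref{sec:comp}
derives the first from the second, and Section \ref{sec:link} proves the
second. Section \ref{sec:appl} treats exact summation, counting and
iterative averaging. Section \ref{sec:conc} lists open questions.

\section{Preliminaries and Results}
\label{sec:prelim}

A \emph{time-varying network} is a sequence $G_1,G_2,\dots$ of
undirected graphs on a common set of $n$ nodes. The sequence is fixed
before the algorithm makes any random choice, and it is not known to the
nodes.

\noindent{\bf Time model.} Time proceeds in synchronous rounds. In round
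$t$, every node chooses one message from $\Sigma=\{0,1\}^B$. It then
receives the multiset of messages chosen by its neighbors in $G_t$. All
nodes run the same program. A message may be any function of the node's
input, its private random string, a random string shared by all nodes,
and the multisets that it received in earlier rounds. Memory and local
computation are unlimited.

\begin{definition}
A node $v$ \emph{reaches} a node $v'$ during an interval of rounds if a
rumor that starts at $v$, and is passed in each round by every informed
node to all of its neighbors, arrives at $v'$ within the interval. A
network has \emph{spreading time} at most $D$ if every node reaches
every other node during every interval of $D$ rounds.
\end{definition}

\noindent{\bf Goal.} Node $i$ holds a term $y_i=f_i(x_i)$, and all nodes
are to estimate $y=\sum_i y_i$. Since our main concern is the lower
bound, we make the task easy: the terms lie in $[1,2]$, and the
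algorithm may depend on $n$, $B$, $D$, $\epsilon$ and $\delta$.

\begin{definition}
The \emph{optimal computing time} $T^{\cmp}_{n,B,D}(\epsilon,\delta)$ is
the least $T$ for which some algorithm has the following property. For
every network on $n$ nodes with spreading time at most $D$, and all
inputs in $[1,2]$, with probability at least $1-\delta$ every node
outputs a number in $[(1-\epsilon)y,(1+\epsilon)y]$ after round $T$.
\end{definition}

\subsection{Our contribution}

\begin{theorem}
\label{thm:main}
There are absolute constants $c,D_0,\epsilon_0>0$ with the following
property. Let $B\ge1$ and $D\ge D_0$ be integers, let
$0<\epsilon\le\epsilon_0$ and $0<\delta\le1/3$, and suppose that
\begin{equation}
n\ \ge\ 2^{B}\left(\frac{BD}{\epsilon\delta}\right)^{c}.
\label{eq:size}
\end{equation}
Then
\[
T^{\cmp}_{n,B,D}(\epsilon,\delta)
=\Theta\left(D\left\lceil\frac{\epsilon^{-2}\ln\delta^{-1}}{B}
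\right\rceil\right).
\]
The lower bound uses only the inputs $1$ and $2$. For $D=D_0$, it holds
even if every graph $G_t$ is promised to be connected.
\end{theorem}

\begin{note}
Long identifiers do not help. If an algorithm works for every assignment
of distinct identifiers from a set of size at least $n^2/\delta$, then
anonymous nodes can run it with random identifiers. This adds at most
$\delta/2$ to the failure probability. The lower bound therefore applies
to such algorithms as well, for $\delta\le1/5$.
\end{note}

The lower bound rests on the following object.

\begin{definition}
A \emph{link} of size $b$ and duration $T$ is a random sequence of $T$
graphs on $b$ \emph{internal nodes} and a \emph{sender} $u$, together
with a random sequence of distinct internal nodes $e_1,\dots,e_T$, the
\emph{messengers}. Messenger $e_t$ is adjacent to $u$ in rounds
$t,\dots,T$, and has no other neighbor after round $t$. We call these
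edges between $e_t$ and $u$ the \emph{outer edges}. A link can be used
in three modes. It is \emph{idle} if it is left as it is. It is
\emph{directed to} a further node $u'$ if every outer edge goes to $u'$
in place of $u$. It is \emph{cut} if the outer edges are deleted.
\end{definition}

All edges are undirected in all three modes. The word ``directed'' is
justified by the next observation.

\begin{property}
\label{prop:oneway}
Fix the link, the inputs, the random strings and the messages of $u$.
Then $u$ receives the same messages from the link whether the link is
cut or directed to $u'$. The state of $e_t$ at the start of round $t$ is
also the same in both modes. In particular, neither depends on what $u'$
sends.
\end{property}
\begin{IEEEproof}
The two modes first differ for $e_t$ in what it receives in round $t$.
By then it has chosen the last message that any node other than $u'$
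will hear from it.
\end{IEEEproof}

It is easy to keep the replies of $u'$ from reaching $u$. The difficulty
is to keep $u$ from noticing that the messengers have gone.

\begin{theorem}
\label{thm:link}
There is an absolute constant $c_1$ such that, for all integers
$B,T\ge1$, all $\alpha\in(0,1/2)$ and every integer
$b\ge2^B(BT/\alpha)^{c_1}$, there is a link of size $b$ and duration $T$
with the following properties.
\begin{enumerate}
\item[(a)] Let the link be idle or directed to $u'$. Call $u$, and $u'$
if it is present, its \emph{ends}. With probability one, the graph of
every round is connected. Moreover, during any $51$ consecutive rounds,
every internal node reaches an end and is reached by an end, and $u$
reaches $u'$ if $u'$ is present.
\item[(b)] Place the link in any network, independently of all other
randomness, so that its internal nodes have no further neighbors. Let
the internal nodes have equal inputs, and run any algorithm with $B$-bit
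messages for $T$ rounds. The joint law of everything seen by the
non-internal nodes changes by at most $\alpha$ in total variation if the
link is cut instead of idle.
\end{enumerate}
\end{theorem}

\noindent{\bf A comparison.} The first theorem of \cite{mas} bounds the
computing time by a product of three factors: $\epsilon^{-2}$,
$\log\delta^{-1}$ and the spreading time. Theorem \ref{thm:main} shows
that, in our model and under (\ref{eq:size}), the whole product is
necessary. The only possible saving comes from packing $B$ bits into one
message.

\section{Function Computation}
\label{sec:comp}

The upper bound in Theorem \ref{thm:main} is the algorithm of \cite{mas}
with one bit per minimum. Node $i$ draws $r$ independent exponential
variables of rate $y_i$, and records for each whether it is at most
$1/n$. The nodes compute the bitwise OR of these records, $B$ bits at a
time, in $D\lceil r/B\rceil$ rounds. The resulting bits are independent,
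and each is zero with probability $e^{-y/n}\in[e^{-2},e^{-1}]$. If $\hat
p$ is the fraction of zeros, every node outputs $-n\ln\hat p$. By
Hoeffding's inequality, $r=O(\epsilon^{-2}\ln\delta^{-1})$ suffices.

For the lower bound we use Theorem \ref{thm:link} and the following
published inequality.

\begin{lemma}[Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps}]
\label{lem:hlps}
Let Alice hold a uniformly random $x\in\{0,1\}^k$. Let Bob hold $x'$,
obtained by flipping each bit of $x$ independently with probability
$(1-\rho)/2$. For any deterministic interactive protocol that exchanges
at most $C$ bits, let $\Pi_\rho$ be the law of its transcript. Then the
Kullback--Leibler divergence of $\Pi_\rho$ from $\Pi_0$ is at most
$\rho^2C$ bits, whatever the value of $k$.
\end{lemma}

By convexity of the divergence, the same bound holds for protocols with
shared randomness.

\subsection{Using links to encode two strings}

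Set
\[
D_0=206,\quad \Delta=\lfloor D/D_0\rfloor,\quad
k=\lceil\epsilon^{-2}\ln\delta^{-1}\rceil,\quad
\alpha=\frac{\delta}{80k},\quad
b=\left\lfloor\frac{n-3-3k}{10k}\right\rfloor .
\]
Consider an algorithm that runs for $T$ rounds. We may assume that
$T\le Dk$, since otherwise the lower bound holds. If $c$ is large
enough, then (\ref{eq:size}) lets us apply Theorem \ref{thm:link} with
these values of $T$, $\alpha$ and $b$. All links below are independent
copies of the resulting link.

Given $x,x'\in\{0,1\}^k$, we build a network around three nodes $a$,
$a'$ and $z$. There are $4k$ potential \emph{items}, indexed by
$(j,s,s')\in\{1,\dots,k\}\times\{0,1\}^2$. An item consists of a hub and
two links whose sender is the hub, so it has $R=2b+1$ nodes.
\begin{enumerate}
\item Item $(j,s,s')$ is present if $x_j=s$ or $x'_j=s'$. Its first link
is directed to $a$ if $x_j=s$, and is idle otherwise. Its second link is
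directed to $a'$ if $x'_j=s'$, and is idle otherwise.
\item The node $z$ is the sender of $4k$ links, one for each potential
item. Such a link is directed to the hub of its item if the item is
present, and is idle otherwise.
\item The edges $za$ and $za'$ are present exactly in the rounds that
are divisible by $\Delta$.
\item All nodes of an item with $s=s'$ have input $2$. Every other node
has input $1$.
\end{enumerate}
Exactly $3k$ items are present, so we have used $3+3k+10kb$ nodes. The
remaining nodes, of which there are fewer than $10k$, are adjacent to
$z$ in every round. After round $T$ all graphs are complete.

This network has spreading time at most $D$. Indeed, by Theorem
\ref{thm:link}(a), any node reaches a hub or one of $a,a',z$ within $51$
rounds. A hub reaches $a$ or $a'$ within $51$ rounds, and these reach
$z$ within $\Delta$ rounds. Next, $z$ reaches $a$, $a'$ and all hubs
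within $\Delta+51$ rounds. After $51$ more rounds all nodes are reached.
The total is $204+2\Delta\le D$. If $D=D_0$, then $\Delta=1$ and every
graph is connected.

For each $j$, the absent item is $(j,1-x_j,1-x'_j)$. Its input would be
$2$ exactly when $x_j=x'_j$. Writing $d(x,x')$ for the Hamming distance,
we obtain
\begin{equation}
y=n+R\,\bigl(k+d(x,x')\bigr).
\label{eq:sum}
\end{equation}
Since $n\le12kb$, we have $y\le2n\le12Rk$. An estimate of $y$ within a
factor $1\pm\epsilon$ therefore determines $d(x,x')$ to within
$12\epsilon k$.

\begin{lemma}
\label{lem:sim}
Using shared randomness and $2B\lfloor T/\Delta\rfloor$ bits of
communication, Alice with $x$ and Bob with $x'$ can generate, at Alice,
a number whose law is within $\delta/8$ in total variation of the law of
the output of $a$.
\end{lemma}
\begin{IEEEproof}
Cut the idle links one at a time. By Theorem \ref{thm:link}(b), this
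changes the law of the output of $a$ by at most $10k\alpha=\delta/8$.
The resulting network has isolated nodes, but the program can still be
run on it. We show that the parties can simulate this run exactly.

They take all links and all random strings from their shared randomness.
Every link is now cut or directed, and by Property \ref{prop:oneway} the
difference does not affect its sender. Hence, given the messages of $a$
and $a'$ in the rounds divisible by $\Delta$, both parties can simulate
$z$, the nodes attached permanently to $z$, and the links of $z$. Both
can then simulate all $4k$ potential items as if they were present. This
gives them the state of every messenger $e_t$ of an item at the start of
round $t$. The items that are in fact absent have no effect on the rest
of the simulation.

Alice knows which links are directed to $a$, and their items are
present. She can therefore simulate $a$, and each messenger of these
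links from the round in which it meets $a$. Bob does the same for $a'$.
In each round divisible by $\Delta$, they exchange the messages of $a$
and $a'$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\rho=100\epsilon$. The means of $d(x,x')$ under correlations $0$
and $\rho$ differ by $50\epsilon k$. By Hoeffding's inequality, the
distance moves by more than $12\epsilon k$ from its own mean toward the
other mean with probability at most $e^{-288\epsilon^2k}\le\delta/8$.

Alice obtains an estimate of $y$ from Lemma \ref{lem:sim}, converts it
by (\ref{eq:sum}) into an estimate of $d(x,x')$, and announces which of
the two means is closer. Under either correlation she errs with
probability at most $\delta'=\delta+\delta/8+\delta/8\le5/12$. The
divergence between the two laws of her announcement is thus at least
\[
(1-2\delta')\log_2\frac{1-\delta'}{\delta'}=\Omega(\ln\delta^{-1}).
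\]
Lemma \ref{lem:hlps} gives
$\rho^2(2B\lfloor T/\Delta\rfloor+1)=\Omega(\ln\delta^{-1})$. For
$\epsilon_0$ small enough, it follows that
$\lfloor T/\Delta\rfloor\ge c_2\,\epsilon^{-2}\ln\delta^{-1}/B$ for an
absolute constant $c_2>0$. The left side is an integer, and
$\Delta\ge D/(2D_0)$. This proves the lower bound.

\section{One-Way Links}
\label{sec:link}

We now prove Theorem \ref{thm:link}. A link will consist of many
independent \emph{gadgets} attached to the sender $u$. The sender sees
only the sum of their message histograms. Such a sum can reveal a
missing messenger only if the histograms obey an approximate linear
conservation law. We show that any such law can be interpreted as an
amount that the nodes carry and hand to their neighbors. We then show
that the amount carried by a messenger must be almost zero.

Throughout this section $q$ is a power of $4$, larger than a suitable
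absolute constant, with $q\ge20T$. We put
\[
K=q^{12},\qquad N=q^{14}.
\]
All implied constants are absolute. We write $\Tor=\Reals/\Ints$. For
$f\in\Tor$, we let $|f|$ be its distance from zero and put
$\chi(f)=e^{2\pi\mathrm{i}f}$, so that
$4|f|\le|\chi(f)-1|\le2\pi|f|$. For $F\in\Tor^K$ we write
$\|F\|=\sum_i|F_i|$.

\subsection{Gadgets}

A gadget has $N$ nodes. A \emph{plan} for it consists of the following
independent random choices.
\begin{enumerate}
\item Each node $v$ has locations $\ell_v(1),\dots,\ell_v(T+1)$ in
$\{1,\dots,K\}$. The first is uniform. In round $t$, with probability
$1/q$ the node \emph{jumps}, and $\ell_v(t+1)$ is a fresh uniform
location. Otherwise $\ell_v(t+1)=\ell_v(t)$.
\item The nodes $e_1,\dots,e_T$ form a uniformly random sequence of
distinct nodes. We call the other $N-T$ nodes \emph{permanent}.
\item The \emph{open locations} $o_1,\dots,o_T$ are uniform in
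$\{1,\dots,K\}$.
\end{enumerate}
The \emph{cells} at time $t$ are the sets
\[
C_i(t)=\{v\notin\{e_1,\dots,e_{t-1}\}:\ \ell_v(t)=i\}.
\]
The \emph{normal graph} of round $t$ has a clique on every $C_i(t)$, a
clique on every $C_i(t+1)$, and edges from $u$ to all of $C_{o_t}(t+1)$
and to $e_1,\dots,e_t$. The \emph{star} has edges from $u$ to all $N$
nodes, and no other edges.

A plan is \emph{good} if it satisfies two conditions.
\begin{enumerate}
\item[(G1)] At each time, at most $2q^2$ nodes have any one location.
\item[(G2)] Let $t\le T$, and let $A$ be a set of locations with
$1\le|A|\le K/(2\sqrt q)$. The permanent nodes located in $A$ at time
$t$ occupy more than $\sqrt q\,|A|$ locations at time $t+1$. The same
holds with $t$ and $t+1$ exchanged.
\end{enumerate}

\begin{lemma}
\label{lem:good}
A plan is good with probability at least $1-1/q$. For a good plan, all
cells are nonempty and every normal graph is connected. Moreover, if
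rounds $t,\dots,t+48$ are normal, then during them every node in a cell
at time $t$ reaches every node in a cell at time $t+48$.
\end{lemma}
\begin{IEEEproof}
The number of nodes at a given location and time is binomial with mean
$q^2$. So (G1) fails with probability at most $K(T+1)e^{-q^2/3}$.

For (G2), fix $A$ of size $s$ and a set $A'$ of size $s\sqrt q\le K/2$.
Each of the at least $N/2$ permanent nodes is, independently, in $A$ at
time $t$ and outside $A'$ at time $t+1$ with probability at least
$s/(2qK)$. The probability that there is no such node is at most
$e^{-sq/4}$. There are at most $K^{s(1+\sqrt q)}\le e^{sq/8}$ pairs
$(A,A')$. The law of $(\ell_v(t),\ell_v(t+1))$ is symmetric, so the same
bound holds with the times exchanged. Summing over $s$ and $t$ proves
the first claim.

Now let the plan be good. Cells are nonempty by (G2) with $|A|=1$.
Consider a connected component of the union of the cliques of round $t$.
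Suppose it contains $s$ cells of time $t$ and $s'$ cells of time $t+1$.
By (G2), applied to a subset if necessary, $s'>\min(s\sqrt q,K/2)$ and
$s>\min(s'\sqrt q,K/2)$. Hence $s>K/2$, and there is only one component.
The open cell joins it to $u$.

Finally, start from a cell at time $t$ and follow permanent nodes from
cell to cell for $24$ steps. By (G2), more than $K/2$ cells of time
$t+24$ are obtained. The same is true going backward from a cell at time
$t+48$. The two sets of cells intersect, and a rumor follows the
resulting sequence of cells at one cell per round.
\end{IEEEproof}

Each plan determines a chain of \emph{scenarios} $(t,j)$, with
$1\le t\le T$ and $0\le j\le2K$. In scenario $(t,j)$, the graphs before
round $t$ are normal and the graphs after round $t$ are stars. The graph
of round $t$ is obtained from the star by the first $j$ of the following
steps.
\begin{itemize}
\item Step $i$, for $1\le i\le K$: add the clique on $C_i(t)$.
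\item Step $K+i$, for $1\le i\le K$: add the clique on $C_i(t+1)$ and,
unless $i=o_t$, delete the edges from $u$ to $C_i(t+1)$.
\end{itemize}
After all $2K$ steps the graph is normal. We identify $(t,2K)$ with
$(t+1,0)$, which leaves $L=2KT+1\le q^{13}$ scenarios. The last one is
the \emph{normal scenario}.

For a good plan, all these graphs are connected. To see this, follow a
path to $u$ in the normal graph. If an edge of the path is missing, then
it belongs to a clique that has not yet been added, and the nodes of
that clique are still adjacent to $u$.

We use two kinds of gadgets. Both have a random plan conditioned on
being good. A \emph{background gadget} follows a uniformly random one of
its $L$ scenarios. A \emph{carrier gadget} follows its normal scenario,
and we refer to the edges between $e_t$ and $u$ in rounds $t,\dots,T$ as
its outer edges.

Until Section \ref{ssec:final}, fix the program, the common input of the
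gadget's nodes, the shared random string, and a sequence
$\phi\in\Sigma^T$. We run gadgets with $u$ sending $\phi$, regardless of
what it receives. The \emph{histogram} of a gadget is the vector in
$\Ints^{T\times\Sigma}$ whose entry $(t,\sigma)$ counts the nodes of the
gadget that are adjacent to $u$ in round $t$ and send $\sigma$. Let $X$
be the histogram of a background gadget. Let $Y$ be the part of the
histogram of a carrier gadget that comes from its outer edges.

\subsection{Moving amounts between cells}

We first study a single round of jumps when the nodes carry arbitrary
amounts in $\Tor$. Only a fraction $1/q$ of the nodes jump, so one
expects the cell totals to decay slowly. A calculation of expectations
does not prove this, because a cell can gamble. It can place a large
debt on one node and spread the matching credit over the others. It then
exports a large amount unless that one node jumps. The next lemma shows
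that such gambles are unlikely to reduce the norm of the vector of cell
totals.

Put $\omega=1/(8N)$ and $h=64q^9$.

\begin{lemma}
\label{lem:step}
Suppose that at most $N$ nodes are placed in $K$ locations, with at most
$2q^2$ in each, and that node $v$ carries a fixed amount $f_v\in\Tor$.
Each node independently jumps, with probability $1/q$, to a uniform
location. Let $F,F'\in\Tor^K$ be the totals by location before and after
the jumps. Let $0<W\le\omega$ and $\lambda=W/q^8$, and call $v$
\emph{large} if $|f_v|\ge\lambda$.
\begin{enumerate}
\item[(a)] If at least $h$ nodes are large, then $\|F'\|\ge W$ with
probability $1-O(1/q)$.
\item[(b)] If $\|F\|\ge W$, then $\|F'\|\ge(1-4/q)W$ with probability
$1-O(1/q)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) By Chebyshev's inequality, at least $g=32q^8$ large nodes jump, with
probability $1-O(1/q)$. Select $g$ of them, and condition on everything
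except their destinations. Let $U\in\Tor^K$ be the vector of totals of
all the other nodes after the jumps.

If at least $K/2$ locations have $|U_i|\ge\lambda/2$, then
$\|F'\|\ge(K/2-g)\lambda/2\ge W$. Otherwise, count the selected nodes
that land at a location with $|U_i|<\lambda/2$ where no other selected
node lands. This count has mean at least $g(1-g/K)/2\ge8q^8$. Changing
one destination changes it by at most $2$, so its variance is at most
$2g$ by the Efron--Stein inequality. It is therefore at least $2q^8$
with probability $1-O(1/q)$. Each location counted contributes at least
$\lambda/2$ to $\|F'\|$, which proves (a).

(b) By (a), we may assume that fewer than $h$ nodes are large. Call a
location \emph{heavy} if it contains a large node, and call all of its
nodes heavy. There are at most $2q^2h=128q^{11}$ heavy nodes. Call the
other locations and nodes \emph{light}. Represent the amount of each
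light node by a real number $\tilde f_v\in(-\lambda,\lambda)$. These
numbers satisfy $\sum|\tilde f_v|\le N\lambda\le1/8$.

First let only the light nodes jump, and let $F''$ be the resulting
totals. We claim that
\begin{equation}
\|F''\|\ge(1-3/q)W\quad\text{with probability at least }1-4/q.
\label{eq:light}
\end{equation}
If some $|F_i|$ is at least $1/4$, then $\|F''\|\ge1/8\ge W$. Otherwise,
represent each $F_i$ by a real number $\tilde F_i\in(-1/4,1/4)$. At a
light location, $\tilde F_i$ is the real sum of the $\tilde f_v$ there,
because the two numbers are congruent and both lie in $(-1/4,1/4)$. Add
the real net inflow to $\tilde F_i$ to obtain $\tilde F''_i$. This lies
in $(-1/2,1/2)$, so its absolute value is $|F''_i|$. Let
$\theta_i\in\{-1,1\}$ be the sign of $\tilde F_i$, and let $\bar\theta$
be the average of these signs. Then
\[
\|F''\|\ \ge\ Z:=\sum_i\theta_i\tilde F''_i
=\|F\|+\sum_{v\text{ light}}\tilde f_v
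\bigl(\theta_{\text{new location of }v}
-\theta_{\text{old location of }v}\bigr).
\]
The terms of the last sum are independent, and
\[
E[Z]=\|F\|+\frac1q\sum_{i\text{ light}}\tilde F_i(\bar\theta-\theta_i)
\ge\Bigl(1-\frac2q\Bigr)\|F\|,
\qquad
\mathrm{Var}(Z)\le\frac{4N\lambda^2}{q}=\frac{4W^2}{q^3}.
\]
Chebyshev's inequality gives (\ref{eq:light}).

Now process the heavy nodes one at a time. Let $V$ be the current vector
of totals. If an amount $f$ moves from $i$ to $j\ne i$, then
\[
|V_i-f|+|V_j+f|\ \ge\ |V_i|-|V_j|.
\]
So $\|V\|$ decreases by at most $2|V_j|$, however large $f$ is. The node
jumps with probability $1/q$ and $j$ is uniform, so the expected
fraction of $\|V\|$ that is lost is at most $2/(qK)$. The sum of these
fractions over all heavy nodes has mean at most $256/q^2$. By Markov's
inequality, it is at most $1/q$ with probability $1-O(1/q)$. In that
case $\|F'\|\ge(1-1/q)\|F''\|$, and (b) follows.
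\end{IEEEproof}

\subsection{Conservation laws}

A vector $\xi\in\Tor^{T\times\Sigma}$ assigns a value $\xi\cdot X\in\Tor$
to each histogram. We think of $\xi$ as a conservation law if this value
is nearly constant. The next lemma says that such a law gives almost no
value to the messengers.

\begin{lemma}
\label{lem:law}
Let $X'$ be an independent copy of $X$. If
$E|\chi(\xi\cdot X)-\chi(\xi\cdot X')|^2\le q^{-70}$, then
\[
E|\chi(\xi\cdot Y)-1|^2=O(T/q).
\]
\end{lemma}
\begin{IEEEproof}
Choose a plan and the private random strings of the $N$ nodes, and run
all $L$ scenarios with these same choices. Put $\eta=q^{-28}$. Call the
choices \emph{consistent} if the values of the $L$ histograms differ
pairwise by at most $\eta$.

By hypothesis, $\chi(\xi\cdot X)$ has variance at most $q^{-70}$. Apply
Markov's inequality to the sum over the scenarios of its squared
deviations from its mean. Given that the plan is good, all $L$
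deviations are at most $\eta$, except with probability
$Lq^{-70}/\eta^2\le1/q$. In that case the choices are consistent. From
now on we do not condition on the plan being good. By Lemma
\ref{lem:good}, the plan is good and the choices are consistent with
probability at least $1-2/q$.

\emph{Amounts.} In a scenario $(t,j)$, define the \emph{amount} of a
node to be the sum of $\xi(t',\sigma)$ over the messages $\sigma$ that
it delivers to $u$ in rounds $t'\ge t$. Each step of round $t$ changes
the neighborhoods, within the gadget, of the nodes of one cell only. The
messages of round $t$ are chosen before this matters, and after round
$t$ every node hears only $\phi$. Hence the step changes no message
delivered before round $t$, and no amount outside that cell. If the
choices are consistent, it therefore changes the total amount of that
cell by at most $\eta$.

Let $f^t_v$ be the amount of $v$ in scenario $(t,K)$. Summing over the
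nodes that are in cells at time $t$, put
\[
F^t_i=\sum_{v:\ \ell_v(t)=i}f^t_v,\qquad
\hat F^t_i=\sum_{v:\ \ell_v(t+1)=i}f^t_v,
\]
and put $F^{T+1}=0$. For consistent choices we claim that
\begin{equation}
|F^{t+1}_i-\hat F^t_i|\le2\eta
\qquad\text{for all } i\notin\{o_t,\ \ell_{e_t}(t+1)\}.
\label{eq:cons}
\end{equation}
Indeed, for such $i$ the total of $C_i(t+1)$ in scenario $(t,K)$ is
$\hat F^t_i$. Among the remaining steps of round $t$, only step $K+i$
changes it. After that step the cell is not adjacent to $u$ in round
$t$, so its amounts are the same whether they are counted from round $t$
or from round $t+1$. If $t=T$, they are zero. Otherwise, among the first
$K$ steps of round $t+1$, only step $i$ changes their total. This proves
(\ref{eq:cons}).

The node $e_t$ receives the same messages in scenario $(t,K)$ as in the
normal scenario, and in both it is adjacent to $u$ from round $t$ on.
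Thus
\begin{equation}
\xi\cdot Y=\sum_{t=1}^{T}f^t_{e_t}.
\label{eq:Y}
\end{equation}

\emph{Typical rounds.} The amounts $f^t_v$ are determined by the private
strings, the locations up to time $t$, and $e_{t'},o_{t'}$ for $t'<t$.
Condition on these, and suppose that (G1) holds at time $t$. The jumps
of round $t$, the node $e_t$ and the location $o_t$ are then
independent, and $e_t$ is uniform among at least $N/2$ nodes. Put
$W_t=\min(\|F^t\|,\omega)$. With probability $1-O(1/q)$, either (G1)
fails at time $t+1$ or all of the following hold.
\begin{enumerate}
\item[(i)] $\|\hat F^t\|\ge(1-4/q)W_t$.
\item[(ii)] If $|f^t_{e_t}|\ge\omega$, then $\|\hat F^t\|\ge\omega$.
\item[(iii)] The locations $o_t$ and $\ell_{e_t}(t+1)$ together
contribute at most a fraction $1/q$ of $\|\hat F^t\|$.
\end{enumerate}
Statement (i) is Lemma \ref{lem:step}(b), and is trivial if $W_t=0$. For
(ii), suppose first that at least $h$ nodes in cells have
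$|f^t_v|\ge\omega$. Then Lemma \ref{lem:step}(a) applies with
$W=\omega$. Otherwise, $e_t$ is such a node with probability at most
$2h/N$. For (iii), condition on the jumps as well. Under (G1), each
location is one of the two in question with probability at most
$1/K+4q^2/N=5/K$, and Markov's inequality applies.

\emph{Conclusion.} With probability $1-O(T/q)$, the plan is good, the
choices are consistent, and (i)--(iii) hold in every round. Then
(\ref{eq:cons}) and (iii) give
$\|F^{t+1}\|\ge(1-1/q)\|\hat F^t\|-2K\eta$. Together with (i), this
gives
\[
W_{t+1}\ \ge\ (1-5/q)W_t-2K\eta .
\]
Suppose that $|f^t_{e_t}|\ge\omega$ for some $t$. By (ii),
$W_{t+1}\ge(1-5/q)\omega-2K\eta$. Iterating up to time $T+1$, we obtain
\[
W_{T+1}\ \ge\ (1-5T/q)\,\omega-2KT\eta\ \ge\ \tfrac34\omega-q^{-15}\ >\ 0,
\]
which contradicts $F^{T+1}=0$. So $|f^t_{e_t}|<\omega$ for all $t$, and
(\ref{eq:Y}) gives $|\xi\cdot Y|\le T\omega\le1/q$. Conditioning on a
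good plan at most doubles the probability of the exceptional event, and
the lemma follows.
\end{IEEEproof}

\subsection{Hiding the messengers}

Let $m=2^BBq^{73}$, and let $S$ be the sum of the histograms of $m$
independent background gadgets. For $w\in\Ints^{T\times\Sigma}$, let
$P_w$ be the probability mass function of $S+w$. We write
$d_{\mathrm{TV}}$ for total variation distance.

\begin{lemma}
\label{lem:hide}
There is an absolute constant $c_3\ge1$ such that
$E\,d_{\mathrm{TV}}(P_Y,P_0)\le\sqrt{c_3T/q}$.
\end{lemma}
\begin{IEEEproof}
Let $X$ be independent of $S$. The vector $S+X$ has $T2^B$ entries in
$\{0,\dots,(m+1)N\}$. It is a sum of $m+1$ independent and identically
distributed vectors, whose mutual informations with it are equal and add
up to at most its entropy. Hence, in nats,
\begin{equation}
I(X;S+X)\ \le\ \frac{T2^B\ln((m+1)N+1)}{m+1}\ \le\ \tfrac12q^{-71}.
\label{eq:info}
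\end{equation}
The left side is the expected divergence of $P_X$ from the law $\bar P$
of $S+X$. This divergence is at least
$\|\sqrt{P_X}-\sqrt{\bar P}\|_2^2$. Therefore
\[
E\,\bigl\|\sqrt{P_X}-\sqrt{P_{X'}}\bigr\|_2^2
\ \le\ 2E\,\bigl\|\sqrt{P_X}-\sqrt{\bar P}\bigr\|_2^2\ \le\ q^{-71}.
\]

Let $\nu$ be the measure on $\Tor^{T\times\Sigma}$ whose density is the
squared modulus of the Fourier transform of $\sqrt{P_0}$. By
Plancherel's theorem, $\nu$ is a probability measure, and
\[
\bigl\|\sqrt{P_w}-\sqrt{P_{w'}}\bigr\|_2^2
=\int|\chi(\xi\cdot w)-\chi(\xi\cdot w')|^2\,d\nu(\xi)
\]
for all $w,w'$. By Markov's inequality, the hypothesis of Lemma
\ref{lem:law} holds for all $\xi$ outside a set of $\nu$-measure $1/q$.
It follows that
\[
E\,\bigl\|\sqrt{P_Y}-\sqrt{P_0}\bigr\|_2^2\ \le\ 4/q+O(T/q).
\]
Finally, $d_{\mathrm{TV}}(P,Q)\le\|\sqrt P-\sqrt Q\|_2$ for any two
laws, and Jensen's inequality completes the proof.
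\end{IEEEproof}

Inequality (\ref{eq:info}) is the source of the factor $2^B$ in our
theorems.

\subsection{Proof of Theorem \ref{thm:link}}
\label{ssec:final}

So far the messages of $u$ have been fixed in advance. We now let them
depend on what $u$ hears.

A \emph{block} consists of $m$ background gadgets and one carrier
gadget. The link consists of $M=Bq^2$ independent blocks, all attached
to $u$. Its messengers are the nodes $e_1,\dots,e_T$ of the carrier
gadget in the first block. The other carrier gadgets keep their edges to
$u$ in all modes.

Put $\beta=\sqrt{c_3T/q}$, and choose $q=\Theta(T/\alpha^2)$ large
enough that $2\beta+e^{-q}\le\alpha$. The number of nodes is
\[
M(m+1)N\le2\cdot2^BB^2q^{89},
\]
which is at most $b$ if $c_1$ is large enough. To reach size exactly
$b$, add nodes that are adjacent only to $u$ in every round.

\emph{Part (a).} We have seen that each gadget, together with $u$, is
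connected in every round. In the directed mode, the cells of the first
carrier gadget are still joined to $u$ through the open cell. In round
$t$, the messenger $e_t$ joins them to $u'$, and the earlier messengers
are adjacent to $u'$. So every graph is connected.

Consider any gadget and any $51$ consecutive rounds. If one of these
rounds is a star, then every node of the gadget meets $u$. Otherwise the
first $50$ rounds are normal. A node that has left the cells is adjacent
to an end. For the other nodes, Lemma \ref{lem:good} and one round of
contact with the open cell give paths to and from $u$. In the first
carrier gadget all rounds are normal. There, a rumor from $u$ is known
in all cells after $50$ rounds, and the messenger of the next round
delivers it to $u'$.

\emph{Part (b).} Fix the shared random string and all randomness outside
the $M$ blocks. For $\phi\in\Sigma^T$, let $P^\phi$ be the law of the
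total histogram of a block when $u$ sends $\phi$. Let $Q^\phi$ be the
corresponding law when the outer edges of its carrier gadget are
deleted. Deleting them subtracts $Y$ from the histogram and changes
nothing else in it. Conditioning on the carrier gadget and applying
Lemma \ref{lem:hide}, we obtain
\[
d_{\mathrm{TV}}(P^\phi,Q^\phi)\le\beta\qquad\text{for every }\phi .
\]
On the support of $P^\phi$, define $g_\phi=\max(0,1-Q^\phi/P^\phi)$.
This function takes values in $[0,1]$ and has mean at most $\beta$ under
$P^\phi$.

Let $w=(w_1,\dots,w_M)$ list the histograms of the blocks. Everything
seen by the nodes outside the blocks is a function of $\sum_jw_j$. In
particular, so is the sequence $\phi(w)$ that $u$ sends. By induction on
the rounds, the execution produces $w$ if and only if each block $j$,
run against the fixed sequence $\phi(w)$, produces $w_j$. In the idle
mode, the probability of $w$ is therefore
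\[
p(w)=\prod_{j=1}^{M}P^{\phi(w)}(w_j).
\]
In the cut mode, the law of $\sum_jw_j$ does not depend on which block
is cut, since the blocks are identically distributed. We may thus cut a
uniformly random block. The probability of $w$ is then
\[
p'(w)=\frac1M\sum_{j=1}^{M}Q^{\phi(w)}(w_j)\prod_{i\ne j}P^{\phi(w)}(w_i).
\]
Whenever $p(w)>0$, we have
$p(w)-p'(w)\le p(w)\,M^{-1}\sum_jg_{\phi(w)}(w_j)$. Sum over $w$, and
separate the terms in which this average exceeds $2\beta$. Grouping
those terms by the value of $\phi(w)$ gives
\[
d_{\mathrm{TV}}(p,p')\ \le\ 2\beta+\sum_{\phi\in\Sigma^T}\
\Pr_{w\sim(P^\phi)^{M}}\Bigl(\frac1M\sum_{j=1}^{M}g_\phi(w_j)>2\beta\Bigr).
\]
By Hoeffding's inequality, the last sum is at most
$2^{BT}e^{-2M\beta^2}\le2^{BT}e^{-2BTq}\le e^{-q}$. Hence
$d_{\mathrm{TV}}(p,p')\le\alpha$. Averaging over the randomness that was
fixed completes the proof of Theorem \ref{thm:link}.

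\section{Applications}
\label{sec:appl}

\subsection{Exact summation}

Theorem \ref{thm:main} separates exact from approximate computation on
networks in which rumors spread in constant time.

\begin{corollary}
\label{cor:exact}
Fix $\gamma\in(0,1)$. Let $n$ be sufficiently large, and let
$1\le B\le(1-\gamma)\log_2n$. On networks of $n$ nodes that are
connected in every round and have spreading time at most $D_0$,
computing the exact sum of inputs in $\{1,2\}$ with probability $2/3$
requires $n^{\Omega(\gamma)}$ rounds. For any fixed $\epsilon$ and
$\delta$, an estimate takes $O(1)$ rounds.
\end{corollary}
\begin{IEEEproof}
Take $\delta=1/3$ and $\epsilon=n^{-\gamma/(2c)}$. Then (\ref{eq:size})
holds for large $n$, and the lower bound is
$\Omega(n^{\gamma/c}/\log n)$. The last statement is the upper bound of
Section \ref{sec:comp}.
\end{IEEEproof}

\subsection{Counting}

\begin{corollary}
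Under the hypotheses of Theorem \ref{thm:main}, suppose that the nodes
have no inputs, and know only that their number lies in $[n/2,n]$. The
optimal time for estimating this number to within a factor
$1\pm\epsilon$, with probability $1-\delta$, is
$\Theta(D\lceil\epsilon^{-2}\ln\delta^{-1}/B\rceil)$.
\end{corollary}
\begin{IEEEproof}
The same algorithm works with all rates equal to one. For the lower
bound, make every item with $s\ne s'$ absent. The number of nodes
becomes $n-R(2k-d(x,x'))$, which lies in $[n/2,n]$. An estimate of it
again determines $d(x,x')$ to within $12\epsilon k$. The rest of Section
\ref{sec:comp} is unchanged.
\end{IEEEproof}

\subsection{Comparison with iterative averaging}

Convergence bounds for iterative averaging typically have the form
$\tau\log\epsilon^{-1}$, where $\tau$ is a mixing time. One might hope
that memory, nonlinear updates or a combination with exponential minima
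could reduce $\tau$ to a polynomial in the spreading time and $\log n$.
In the setting of Corollary \ref{cor:exact} this is impossible. Fix any
$\kappa<2$, and suppose that every accuracy $\epsilon$ can be achieved,
with probability $2/3$, in $\tau(n)\,\epsilon^{-\kappa}$ rounds. The
choice $\epsilon=n^{-\gamma/(2c)}$ gives
$\tau(n)=n^{\Omega(\gamma(2-\kappa))}$, although the spreading time is a
constant.

\section{Conclusions and Future Work}
\label{sec:conc}

We have determined, up to a constant factor, the time needed to estimate
a sum by local broadcast over undirected time-varying networks in the
range of Theorem \ref{thm:main}. In that range, rounded exponential
minima are optimal in the accuracy, the failure probability and the
spreading time simultaneously. The reason is that a changing topology
can make undirected edges act as one-way links.

Three questions remain open. First, we have not tried to optimize the
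exponent $c$, which is large, and the true cost of exact summation at
constant spreading time is unknown. Second, our networks have large
degrees and our nodes transmit before they see their neighbors. It would
be interesting to know whether the bound holds for bounded degrees, or
for pairwise gossip. Third, if a message can name a gadget, then the
sender can count the gadgets one by one and our links fail. We do not
know whether, with such messages, exact sums can be computed in time
polynomial in $D$ and $\log n$.

\end{document}
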